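# On the Fundamental Limits of Coded Data Shuffling for Sparse File Transition Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded shuffling of $N$ files from a master to $K$ workers, each with an uncoded cache the size of $s$ batches. Elmahdy and Mohajer determined the worst-case load $R_0$ and asked for the optimal load of a given shuffle when $N>K$. As in their work, this load is averaged over relabelings of workers and files.

Fix an integer $s$ and let $K\to\infty$. Suppose that every file changes worker and that each worker passes files to $o(K)$ others; the second condition is automatic when $N=o(K^2)$. We prove that no delivery scheme, linear or not, has load below $(1-2^{-s}-o(1))R_0$. A new binary linear scheme attains this bound on every such shuffle that is symmetric. On some of these shuffles, the acyclic index coding bound behind earlier converses gives only $(\frac{s}{s+1}+o(1))R_0$.

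For shuffles that are uniformly all-to-all within groups of workers, we also find the exact optimal load under uncoded placement for all $K\ge3$ and $1\le s\le2$.

## I. Introduction

Distributed training algorithms often give each worker a new batch of data at every epoch. Coded shuffling reduces the resulting traffic by filling the workers' spare memory and broadcasting combinations of files that serve several workers at once.

With uncoded caches, the cost of the hardest shuffle is known exactly [1]. A training run need not meet the hardest shuffle, so one would like to know how much can be saved on the others. We show that the saving is very small when all files move and each worker has few partners. If the caches hold $s$ batches, with $s$ fixed, the largest possible saving is asymptotically a $2^{-s}$ fraction of the worst-case load.

### A. Related Works

*1) Data shuffling.* Lee et al. [2] introduced coded shuffling. Attia and Tandon solved the worst case without excess storage [3] and nearly solved it with uncoded excess storage [4]. Wan et al. [5] studied the version without a master.

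Elmahdy and Mohajer [1] proved that the optimal worst-case load under uncoded placement is
$$R_0=\frac NK\cdot\frac{K-s}{s}.$$
For $N=K$, they proved that a shuffle with $\gamma$ cycles has optimal load
$$\frac{\binom{K-1}{s}-\binom{\gamma-1}{s}}{\binom{K-1}{s-1}}.\tag{1}$$
For $N>K$, they split a shuffle into permutations and applied (1) to each. They showed that this can be suboptimal and left the optimal load open.

*2) Converse techniques.* The converses in [1], [3], [4] are forms of the acyclic bound for index coding [7]. One orders the workers and counts the bits whose destination precedes every worker that stores them. For a general shuffle in which all files move, averaging over orderings gives about $\frac{s}{s+1}R_0$. This also follows from the data exchange bound of Krishnan et al. [6]. We know of no earlier converse for shuffling with a master and excess storage that goes beyond the acyclic bound.

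In general index coding, submodularity is known to give more than the acyclic bound [8], and our converse is of this type. It uses the chain-rule proof of Shearer's inequality [9] and the averaging over placements of [10], [11]. The new ingredient is a random process in which each worker enters twice, timed so that two unknown entropies cancel.

*3) Algebraic constructions.* Exterior algebra has been used to construct storage codes [12]. Our scheme extends the scheme of [1] in this language. The choice of vectors in Section VI-A is borrowed from rigidity and hyperconnectivity of graphs [13].

### B. Main Contributions

All results assume uncoded placement.

- We prove a lower bound for every shuffle and every delivery scheme. For fixed $s$ it is $(1-2^{-s}-o(1))R_0$ when all files move and each worker passes files to $o(K)$ others.
- We give a scheme that matches this bound asymptotically on every such shuffle that is symmetric. For $s\ge2$, neither the decomposition of [1] nor the acyclic bound is asymptotically optimal on this class.
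- We find the exact trade-off for $1\le s\le2$ when the shuffle is uniformly all-to-all within groups of arbitrary sizes.

### C. Paper Outline

Section II states the model and results. Sections III and IV give the placement and the delivery scheme. Section V proves the converse, Section VI treats group shuffles, and Section VII concludes. The lemmas are proved in the appendices.

## II. Problem Formulation and Main Results

### A. Formulation of Data Shuffling Problem

The master holds $N$ independent uniform files of $L$ bits each, where $L$ may be chosen freely. All sizes and entropies are divided by $L$.

There are $K\ge3$ workers, and each processes a batch of $q=N/K$ files. The cache of a worker is a subset of the bits of the data-set. It contains the worker's batch and has size at most $S=sq$. Thus $s$ is the parameter $\widehat S$ of [1]. Except in Theorem 3, $s$ is an integer with $1\le s\le K-1$.

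After the caches are filled, an assignment $d$ of new batches is revealed to everyone. The master broadcasts a message $X$ of length $R(d)$, which may be any function of the files and $d$. Each worker must recover its new batch without error from $X$ and its cache.

### B. File Transition Graph

The file transition graph $G$ has the workers as vertices. It has one edge $a\to b$ for each file that passes from worker $a$ to worker $b$, and a file that stays gives a loop.

Let $\mathcal D_G$ be the set of assignments whose graph is isomorphic to $G$. Following [1], define
$$R^\star(G)=\inf\ \frac1{|\mathcal D_G|}\sum_{d\in\mathcal D_G}R(d),$$
where the infimum is over $L$, uncoded placements, and delivery schemes. The average prevents the placement from anticipating one particular assignment.

Let $M$ be the number of files that change worker. Let $\Delta$ be the largest number of other workers to which one worker passes files, so $\Delta\le q$.

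We call $G$ **symmetric** if it has no loops and, for all $a,b$, it has as many edges $a\to b$ as edges $b\to a$.

We call $G$ a **group shuffle** if the workers are partitioned into groups of sizes $n_1,\dots,n_\gamma\ge2$, each $n_g-1$ divides $q$, and each member of group $g$ passes $q/(n_g-1)$ files to every other member.

### C. Main Results

**Theorem 1.** If $G$ is symmetric, then
$$R^\star(G)\le R_0\left(1-2^{-s}+\frac{2^{1-s}s^2}{K}\right).$$
A binary linear scheme with the placement of [1] achieves this load for every $d\in\mathcal D_G$ and restores the placement for the next iteration.

**Theorem 2.** For every file transition graph $G$,
$$R^\star(G)\ge\frac MN\,R_0\left(1-2^{-s}-\frac{\Delta s^2}{2(K-s)}\right).$$

The two theorems combine as follows.

**Corollary 1.** Fix $s$, and let $K\to\infty$ along a sequence of loopless graphs with $\Delta=o(K)$. Then
$$R^\star(G)\ge(1-2^{-s}-o(1))R_0.$$
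If the graphs are symmetric, then $R^\star(G)=(1-2^{-s}+o(1))R_0$.

For example, when $s=5$ and $N=o(K^2)$, the worst-case load of [1] can asymptotically be reduced by at most $1/32$ on any loopless shuffle. The averaged acyclic bound leaves room for a reduction of $1/6$.

**Corollary 2.** For a uniformly random assignment, every scheme with uncoded placement has expected load at least
$$\left(1-\frac1K\right)R_0\left(1-2^{-s}-\frac{qs^2}{2(K-s)}\right).$$

Indeed, given its isomorphism class, the assignment is uniform on $\mathcal D_G$. Moreover, $\Delta\le q$ and $\mathbb EM=N(1-1/K)$.

**Theorem 3.** Let $G$ be a group shuffle and put $\bar n=\frac1K\sum_gn_g^2$. For every real $s\in[1,2]$,
$$R^\star(G)=(2-s)\,\frac N2+(s-1)\,N\,\frac{9K-16-\bar n}{24(K-1)}.$$

For groups of a common size $n$ and $s=2$, this gives
$$\frac{R^\star(G)}{R_0}=\frac34-\frac{n}{12K}+O\!\left(\frac1K\right).$$
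Since $\Delta=n-1$, an error term of order $\Delta/K$ is unavoidable in Theorem 2.

### D. Illustrative Example

**Example 1.** Let $K=6$, $N=12$ and $S=4$, so $s=2$. Form the groups $\{1,2,3\}$ and $\{4,5,6\}$, and let each worker pass one file to each of its two partners.

Any decomposition into permutations yields two permutations with two cycles each. The scheme of [1] therefore has load $4$. The acyclic bound is at most $17/5$, as computed in Section VI-C. By Theorem 3, the optimal load is $7/2$, strictly between the two. ◆

## III. Cache Placement

Our schemes use the placement of [1]. A file $e$ processed by worker $a$ is divided into $\binom{K-1}{s-1}$ equal subfiles $F^e_T$, indexed by the sets $T\subseteq[K]\setminus\{a\}$ of size $s-1$. Subfile $F^e_T$ is stored by the workers in $T\cup\{a\}$. Each cache then has size
$$q+(N-q)\frac{s-1}{K-1}=sq.$$

The cache update of [1] does not depend on how delivery is performed. When file $e$ passes from $a$ to $b\ne a$, worker $b$ keeps the whole file and worker $a$ deletes the subfiles with $b\notin T$. The sets of workers holding the subfiles are then exactly the $s$-sets containing $b$. Relabeling the subfiles restores the placement.

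## IV. Coded Shuffling for Symmetric Graphs

### A. A Delivery Scheme for Loopless Graphs

We work in the algebra $\mathbb F_2[x_1,\dots,x_K]/(x_1^2,\dots,x_K^2)$. It is commutative, and every linear form in it has square zero. The formal derivative $\partial_j$ with respect to $x_j$ obeys the product rule.

Let $V$ be the span of the forms $x_a+x_b$, so $\dim V=K-1$. Let $E=\bigoplus_kE_k$ be the graded subalgebra generated by $V$, which is the exterior algebra of $V$. For each fixed $a$, the products
$$\prod_{i\in T}(x_a+x_i),\qquad T\subseteq[K]\setminus\{a\},\quad |T|=k,$$
form a basis of $E_k$. For an edge $e=(a\to b)$, write $f_e=x_a+x_b$.

A **labeling** of a loopless graph consists of a binary vector space $U\neq0$ and subspaces $U_e\subseteq U$ of dimension $\dim U/q$, one for each edge, such that
$$U=\bigoplus_{e\text{ entering }j}U_e\qquad\text{for every worker }j.$$
Put $Y_0=0$ and $Y_k=\sum_eU_e\otimes f_eE_{k-1}$ for $k\ge1$. The **polynomial of the labeling** is
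$$P(w)=\frac1{\dim U}\sum_k\dim\big((U\otimes E_k)/Y_k\big)\,w^k.$$
We write $[w^k]P$ for its coefficient of $w^k$.

*Encoding.* Regard each subfile $F^e_T$ as a vector in $U_e$. Longer files are treated block by block. For $e=(a\to b)$, put
$$\phi^e=\sum_TF^e_T\otimes\prod_{i\in T}(x_a+x_i).$$
The master broadcasts
$$X=\sum_ef_e\,\phi^e\in Y_s.$$

*Decoding.* Worker $j$ computes
$$\partial_jX=\sum_{e\text{ entering }j}\phi^e+\sum_{e\text{ leaving }j}\phi^e+\sum_ef_e\,\partial_j\phi^e.$$
It knows every file that leaves it. For any other file, $\partial_j\phi^e$ involves only subfiles with $j\in T$, which it has cached. It can therefore remove the last two sums.

The terms of the first sum lie in independent subspaces, so the worker recovers each incoming $\phi^e$. The basis property then gives all of its subfiles.

The message has $\dim Y_s$ bits, and a file has $\binom{K-1}{s-1}\dim U/q$ bits. The load is therefore
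$$R=q\,\frac{\binom{K-1}s-[w^s]P}{\binom{K-1}{s-1}}=R_0\left(1-\frac{[w^s]P}{\binom{K-1}s}\right).\tag{2}$$

The next lemma lets different components of the graph share transmissions.

**Lemma 1.** Suppose that the workers are partitioned into $\gamma$ sets with no edges between them. Suppose that the graph on set $g$ has a labeling with polynomial $P_g$. Then $G$ has a labeling with polynomial
$$(1+w)^{\gamma-1}\prod_gP_g(w).$$

The proof is in Appendix A. For $q=1$, each directed cycle has polynomial $1$, so (2) recovers (1) for loopless graphs.

### B. Symmetric Graphs: Proof of Theorem 1

Write $c_+=\max(c,0)$.

**Lemma 2.** Let $\pi$ be a permutation of $[K]$ without fixed points. Consider the graph with $q=2$ whose edges are $a\to\pi(a)$ and $\pi(a)\to a$, one of each for every $a$. It has a labeling with
$$s!\,[w^s]P\ge\prod_{i=0}^{s-1}\left(\frac K2-1-2i\right)_+.$$

The proof is in Appendix B.

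Let $G$ be symmetric, with adjacency matrix $\mathsf A$. Its row and column sums are $q$, so by Hall's theorem it is a sum of permutation matrices $\Pi_1,\dots,\Pi_q$ (see [1, Lemma 7]). These have zero diagonals. Symmetry gives
$$2\mathsf A=\sum_{c=1}^q(\Pi_c+\Pi_c^{\mathsf T}).$$
Cutting every subfile in half thus splits the problem into $q$ instances of Lemma 2, each with files of half size. In each instance,
$$\frac{[w^s]P}{\binom{K-1}s}\ge2^{-s}\prod_{i=0}^{s-1}\left(1-\frac{2+4i}K\right)_+\ge2^{-s}\left(1-\frac{2s^2}K\right).$$
Adding the loads (2) of the $q$ instances proves Theorem 1. ∎

## V. Converse Proof

### A. Pieces and Their Entropies

Fix an arbitrary uncoded placement, an assignment $d$, and a delivery scheme.

Consider a file $e=(a\to b)$ with $a\ne b$ and a set $T\subseteq[K]\setminus\{a,b\}$. The **piece** $(e,T)$ consists of the bits of $e$ stored by exactly the workers in $T\cup\{a\}$. Denote its size by $m(e,T)$. For a set $\mathcal A$ of pieces, let $\|\mathcal A\|$ be the total size.

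For each worker $j$, the pieces fall into three disjoint classes:

- $\mathcal Q_j$, the pieces of files passing to $j$;
- $\mathcal K_j$, the pieces stored by $j$;
- $\mathcal I_j$, all other pieces.

Define
$$h(\mathcal A)=H(X\mid\text{all bits of the data-set outside }\mathcal A),\qquad h(\mathcal A\mid\mathcal B)=h(\mathcal A\cup\mathcal B)-h(\mathcal B).$$

**Lemma 3.** The function $h$ is nondecreasing and submodular, and $0\le h(\mathcal A)\le\min\{\|\mathcal A\|,R(d)\}$. Moreover, $h(\mathcal Q_j\mid\mathcal I_j)=\|\mathcal Q_j\|$ for every $j$.

Let $\mathcal N(j)$ be the set of other workers that pass files to $j$. For $\Phi\subseteq\mathcal N(j)$, let $\mathcal Q_j(\Phi)$ consist of the pieces passing from $\Phi$ to $j$.

The next lemma bounds how much fixed side information can help with a random part of a worker's demand.

**Lemma 4.** Fix $j$ and a set $\mathcal B\subseteq\mathcal K_j$. Let $\Phi$ be a random subset of $\mathcal N(j)$ that contains each member with probability $\theta$. Let $\mathcal A\subseteq\mathcal Q_j(\Phi)$ and $\mathcal C\subseteq\mathcal K_j\cup\mathcal I_j$ be random sets of pieces, which may depend on $\Phi$ in any way. Then
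$$\mathbb E\,h(\mathcal A\mid\mathcal C)\ge\mathbb E\|\mathcal A\|-\theta\,h(\mathcal B\mid\mathcal I_j)-\mathbb E\|(\mathcal C\cap\mathcal K_j)\setminus\mathcal B\|.$$

Lemmas 3 and 4 are proved in Appendix C.

Let $\alpha_t$ be the fraction of the data-set stored by exactly $t$ workers besides the one processing it. The storage constraint gives
$$\sum_{t=0}^{K-1}\alpha_t=1,\qquad\sum_{t=0}^{K-1}t\alpha_t\le s-1.\tag{3}$$

**Lemma 5.** Let $\kappa(e,T)$ be real coefficients defined from the graph $G$. Suppose that $R(d)\ge\sum_{e,T}\kappa(e,T)m(e,T)$ for every $d\in\mathcal D_G$ and every identification of its graph with $G$. Then
$$\frac1{|\mathcal D_G|}\sum_{d\in\mathcal D_G}R(d)\ge\sum_{e,T}\kappa(e,T)\,\frac{\alpha_{|T|}}{\binom{K-1}{|T|}}.$$

The proof is in Appendix D.

### B. A Lower Bound for Any Graph: Proof of Theorem 2

We build up a random set of pieces and track the growth of $h$. Each worker is first *admitted*, after which it may belong to the sets $T$. It is later *served*, when some of the pieces passing to it are added.

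Serving $j$ may raise $h$ by less than the size of the new pieces, because $j$ has cached some earlier pieces. However, such cached pieces also raise $h$ when $j$ is admitted. We choose the admission rate so that this gain pays for the loss on average.

**Step 1: The process.** Let $\tau_1,\dots,\tau_K$ be independent and uniform on $[0,1]$. Put
$$z(y)=\frac{1+y^2}2.$$
Then $z'(y)=y$, and $z(y)>y$ for $y<1$. For $y\in[0,1]$, define
$$\mathcal C(y)=\{(a\to b,T):\ \tau_a<\tau_b\le y,\ \ \tau_i\le z(y)\text{ for all }i\in T\}.$$
This set increases with $y$ and is almost surely empty at $y=0$. It can change only at two kinds of instants:

- the admission of $j$, when $z(y)=\tau_j$;
- the service of $j$, when $y=\tau_j$.

Workers with $\tau_j\le1/2$ are admitted from the start. Almost surely all these instants are distinct.

For fixed $j$ and $y\in(0,1)$, the following objects depend only on the times $\tau_i$ with $i\ne j$:
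$$\begin{aligned}
\mathcal C_j(y)&=\{(a\to b,T):\ a,b\ne j,\ \ \tau_a<\tau_b\le y,\ \ \tau_i\le z(y)\text{ for all }i\in T\setminus\{j\}\},\\
\mathcal A_j(y)&=\{(a\to j,T):\ \tau_a\le y,\ \ \tau_i\le z(y)\text{ for all }i\in T\},\\
\ell_j(y)&=h(\mathcal C_j(y))-h(\mathcal C_j(y)\setminus\mathcal K_j).
\end{aligned}$$

If $\tau_j=z(y)$, then $j$ has not yet been served at time $y$. Its admission changes the set from $\mathcal C_j(y)\setminus\mathcal K_j$ to $\mathcal C_j(y)$, so $h$ increases by $\ell_j(y)$.

If $\tau_j=y$, then $j$ has already been admitted. Its service changes the set from $\mathcal C_j(y)$ to $\mathcal C_j(y)\cup\mathcal A_j(y)$.

Sum the expected jumps by conditioning on each $\tau_j$. For admissions, substitute $\tau_j=z(y)$, so that $d\tau_j=y\,dy$. This gives
$$R(d)\ge\mathbb E\,h(\mathcal C(1))=\sum_j\int_0^1\Big(\mathbb E\,h(\mathcal A_j(y)\mid\mathcal C_j(y))+y\,\mathbb E\,\ell_j(y)\Big)\,dy.\tag{4}$$

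**Step 2: Cancellation.** Split $\mathcal C_j(y)\cap\mathcal K_j$ into two parts. Let $\mathcal B_j(y)$ contain the pieces $(a\to b,T)$ for which $\{a,b\}\cup T$ is disjoint from $\mathcal N(j)$. Let $\mathcal B'_j(y)$ contain the rest.

The set $\mathcal B_j(y)$ is determined by the times outside $\mathcal N(j)\cup\{j\}$. Conditionally on those times, the set
$$\Phi=\{i\in\mathcal N(j):\tau_i\le y\}$$
contains each member of $\mathcal N(j)$ with probability $y$. Also, $\mathcal A_j(y)\subseteq\mathcal Q_j(\Phi)$, and $\mathcal C_j(y)$ is disjoint from $\mathcal Q_j$. Hence Lemma 4 applies conditionally, with $\theta=y$.

Since $\mathcal C_j(y)\setminus\mathcal K_j\subseteq\mathcal I_j$, submodularity and monotonicity give
$$h(\mathcal B_j(y)\mid\mathcal I_j)\le h(\mathcal B_j(y)\mid\mathcal C_j(y)\setminus\mathcal K_j)\le\ell_j(y).$$
Lemma 4 therefore yields
$$\mathbb E\,h(\mathcal A_j(y)\mid\mathcal C_j(y))\ge\mathbb E\|\mathcal A_j(y)\|-y\,\mathbb E\,\ell_j(y)-\mathbb E\|\mathcal B'_j(y)\|.$$
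On substituting into (4), the terms involving $\ell_j$ cancel:
$$R(d)\ge\sum_j\int_0^1\Big(\mathbb E\|\mathcal A_j(y)\|-\mathbb E\|\mathcal B'_j(y)\|\Big)\,dy.\tag{5}$$

**Step 3: The contribution of a piece.** Consider a piece $(e,T)$ with $e=(a\to b)$ and $|T|=t$. It belongs to $\mathcal A_b(y)$ with probability $y\,z(y)^t$. The integral of this probability is
$$c(t):=\int_{1/2}^1z^t\,dz=\frac{1-2^{-(t+1)}}{t+1}.$$
Let $\nu(e,T)$ count the workers $j\in T$ for which $\mathcal N(j)$ meets $\{a,b\}\cup T$. Only for these $j$ can the piece belong to $\mathcal B'_j(y)$. For each of them the probability is $\frac{y^2}2z(y)^{t-1}$, and
$$\int_0^1\frac{y^2}2z(y)^{t-1}dy\le\frac12\int_0^1y\,z(y)^{t-1}dy\le\frac1{2t}.$$
Thus (5) implies
$$R(d)\ge\sum_{e,T}m(e,T)\left(c(|T|)-\frac{\nu(e,T)}{2|T|}\right),\tag{6}$$
where the fraction is read as zero for $T=\varnothing$.

**Step 4: Averaging.** Fix $e=(a\to b)$ and $1\le t\le K-2$. Count the pairs $(i,j)$ with $i\in\mathcal N(j)$ and $j\notin\{a,b\}$. At most $2\Delta$ of them have $i\in\{a,b\}$, and at most $(K-2)\Delta$ do not. Therefore
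$$\begin{aligned}
\frac{\sum_{|T|=t}\nu(e,T)}{\binom{K-1}t}
&\le\frac{2\Delta\binom{K-3}{t-1}+(K-2)\Delta\binom{K-4}{t-2}}{\binom{K-1}t}\\
&\le\frac{2\Delta t+\Delta t(t-1)}{K-1}=\frac{\Delta t(t+1)}{K-1}.
\end{aligned}$$
The term involving $\binom{K-4}{t-2}$ is absent when $t=1$.

Each of the $M$ moving files has $\binom{K-2}t=(1-\frac t{K-1})\binom{K-1}t$ pieces with $|T|=t$. By Lemma 5 and (6), the average load is at least
$$M\sum_t\alpha_t\left[\left(1-\frac t{K-1}\right)c(t)-\frac{\Delta(t+1)}{2(K-1)}\right].$$
Both $1-\frac t{K-1}$ and $c(t)$ are nonnegative, nonincreasing and convex on $[0,K-1]$, so their product has the same properties. Jensen's inequality and (3) give
$$R^\star(G)\ge\frac{M(K-s)}{(K-1)s}\left(1-2^{-s}-\frac{\Delta s^2}{2(K-s)}\right).$$
The factor in front is at least $\frac MNR_0$. This proves Theorem 2 when the parenthesis is nonnegative, and otherwise the theorem is trivial. ∎

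**Remark 1.** Under the placement of Section III, piece sizes do not depend on the labeling of workers and files. For that placement, Theorem 2 holds for each individual assignment.

**Remark 2.** For fixed $s\ge2$, Corollary 2 shows that random shuffles behave differently on the two sides of $N\asymp K^2$.

To see this, apply the standard multicast delivery of [14], [2] to the placement of Section III. For each set of $s+1$ workers, XOR the zero-padded lists of subfiles that one member needs and the other $s$ store. Each list length is hypergeometric, with mean $\mu=sq/K$ and variance at most $\mu$. The expected longest list has length at most $\mu+\sqrt{(s+1)\mu}$.

If $N/K^2\to\infty$, the expected load is thus at most $(\frac s{s+1}+o(1))R_0$. If $N/K^2\to0$, Corollary 2 rules this out.

## VI. The Exact Trade-off for Group Shuffles

### A. Achievability in Theorem 3

At $s=1$, pair the files moving in opposite directions and XOR each pair, as in [3]. The load is $N/2$. By memory-sharing, it remains to treat $s=2$.

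Consider one group of size $n$, and put $\lambda=q/(n-1)$. Let $V$ and $E$ refer to this group alone, and take $U=V\otimes\mathbb F_2^\lambda$. Label the $\lambda$ files from $a$ to $b$ by the lines spanned by $(x_a+x_b)\otimes v$, where $v$ runs through a basis of $\mathbb F_2^\lambda$. This is a labeling, since for each $b$ the forms $x_a+x_b$ with $a\ne b$ are a basis of $V$.

Multiplication maps $V\otimes E_k$ onto $E_{k+1}$. It annihilates $f_e\otimes f_eE_{k-1}$, because $f_e^2=0$. Hence the polynomial $P_g$ of this group satisfies
$$[w^k]P_g\ge\frac1{n-1}\binom{n-1}{k+1}.$$
Its constant term is $1$, and its next two coefficients are at least $(n-2)/2$ and $(n-2)(n-3)/6$. Lemma 1 now gives
$$\begin{aligned}
[w^2]P&\ge\frac12\left[\left(\frac K2-1\right)^2-(\gamma-1)-\sum_g\frac{(n_g-2)^2}4\right]+\sum_g\frac{(n_g-2)(n_g-3)}6\\
&=\frac{3K^2+K\bar n-20K+24}{24}.
\end{aligned}$$
By (2), the load is at most $N(9K-16-\bar n)/(24(K-1))$.

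### B. Converse in Theorem 3

Order the groups uniformly at random, and independently order the members of each group uniformly at random. This orders all workers.

Let $\mathcal A_j$ contain all pieces passing to $j$ from earlier workers. Let $\mathcal C_j$ be the union of the sets $\mathcal A_i$ over all $i$ earlier than $j$. By telescoping,
$$R(d)\ge\sum_jh(\mathcal A_j\mid\mathcal C_j).$$

Let $\mathcal B_j$ contain the pieces of $\mathcal C_j\cap\mathcal K_j$ whose files move within earlier groups. This set is independent of the order inside the group of $j$. In that order, each partner precedes $j$ with probability $1/2$. Apply Lemma 4 conditionally with $\theta=1/2$, and use $h(\mathcal B_j\mid\mathcal I_j)\le\|\mathcal B_j\|$. We obtain
$$R(d)\ge\sum_j\mathbb E\left[\|\mathcal A_j\|-\tfrac12\|\mathcal B_j\|-\|(\mathcal C_j\cap\mathcal K_j)\setminus\mathcal B_j\|\right].$$

Consider a piece $(a\to b,T)$ whose file moves within a group $C$.

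- It belongs to $\mathcal A_b$ with probability $1/2$.
- For $j\in T\setminus C$, it belongs to $\mathcal B_j$ with probability $1/4$.
- For $j\in T\cap C$, it belongs to $(\mathcal C_j\cap\mathcal K_j)\setminus\mathcal B_j$ when $a,b,j$ appear in that order, which has probability $1/6$.

Its coefficient is therefore
$$\kappa(e,T)=\frac12-\frac{|T\setminus C|}8-\frac{|T\cap C|}6.$$
If $|C|=n_g$, the mean of this coefficient over the sets $T$ of size $t$ is
$$\frac12-t\,\frac{3K+n_g-8}{24(K-2)}.$$
Group $g$ has $qn_g$ files. By Lemma 5, the average load is at least $N\sum_t\alpha_t\psi(t)$, where
$$\psi(t)=\left(1-\frac t{K-1}\right)\left(\frac12-\beta t\right),\qquad\beta=\frac{3K+\bar n-8}{24(K-2)}>0.$$
The quadratic $\psi$ is convex. Thus $\psi(t)\ge\psi(0)+t(\psi(1)-\psi(0))$ for every integer $t\ge0$. Since $\psi(1)<\psi(0)$, (3) gives
$$R^\star(G)\ge N\big[(2-s)\psi(0)+(s-1)\psi(1)\big].$$
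Finally, $\psi(0)=1/2$ and $\psi(1)=(9K-16-\bar n)/(24(K-1))$. This proves Theorem 3. ∎

### C. On the Sub-Optimality of the Acyclic Bound and of Decomposition

Every acyclic set of pieces is contained in the set counted by some ordering of the workers. A converse based only on the acyclic bound therefore cannot exceed the value of the best ordering under the placement of Section III.

Under that placement, the worker in position $p<K$ contributes $\binom{K-p-1}{s-1}/\binom{K-1}{s-1}$ for each file it receives from a later worker. These weights are nonincreasing in $p$.

Take $\gamma$ groups of size $n$, and put $\lambda=q/(n-1)$. In every ordering, the members of a group receive $\lambda(n-1),\dots,\lambda,0$ such files. The best ordering therefore visits the groups in rotation. In Example 1, its value is
$$\frac{2\cdot4+2\cdot3+1\cdot2+1\cdot1}5=\frac{17}5.$$
In general, position $p$ receives $\lambda(n-\lceil p/\gamma\rceil)\le\frac{qn}{n-1}\cdot\frac{K-p}K$ such files. The acyclic bound is thus at most
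$$\frac{qn}{n-1}\sum_{p=1}^{K-1}\frac{K-p}K\cdot\frac{\binom{K-p-1}{s-1}}{\binom{K-1}{s-1}}=\frac n{n-1}\cdot\frac s{s+1}\,R_0.$$
Let $n\to\infty$ with $n=o(K)$. By Corollary 1, the optimal load exceeds the acyclic bound by a factor of at least
$$\frac{s+1}s\,(1-2^{-s})-o(1).$$
The leading term is greater than $1$ for every $s\ge2$. It equals $9/8$, $7/6$ and $75/64$ for $s=2,3,4$.

Decomposition also loses a constant factor for fixed $s$. For groups of size three with $q=2$, both permutations in any decomposition have $K/3$ cycles. By (1), the scheme of [1] has load $(1-3^{-s}+o(1))R_0$, while the optimum is $(1-2^{-s}+o(1))R_0$.

## VII. Conclusion

Under uncoded placement and for fixed $s$, the largest asymptotic saving on a loopless shuffle with $\Delta=o(K)$ is a $2^{-s}$ fraction of the worst-case load. Every symmetric shuffle in this class attains it. For group shuffles, the same methods give the exact trade-off for $1\le s\le2$.

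The optimal load of an arbitrary graph is not determined here. In particular, we do not know whether Corollary 2 is asymptotically tight for $N=o(K^2)$. It would also be useful to reduce the factor $s^2$ in Theorem 2 and to replace the tensor products of Lemma 1, which can require exponentially long files.

## Appendix A: Proof of Lemma 1

Use a superscript $g$ for the objects belonging to set $g$, and put $U=\bigotimes_gU^g$. For an edge $e$ in set $g$, obtain $U_e$ by replacing the factor $U^g$ with $U^g_e$. This subspace has dimension $\dim U/q$. The direct-sum condition at each worker follows from the condition in its own factor.

Choose a subspace $Z$ with $V=Z\oplus\bigoplus_gV^g$. Then $\dim Z=\gamma-1$. Writing $\Lambda(Z)$ for the exterior algebra of $Z$, we have an isomorphism of graded spaces
$$U\otimes E\cong\Lambda(Z)\otimes\bigotimes_g(U^g\otimes E^g).$$
Let $Y=\bigoplus_kY_k$. Under this isomorphism, the edges in set $g$ contribute to $Y$ exactly $Y^g$ tensored with all the other factors. Hence
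$$(U\otimes E)/Y\cong\Lambda(Z)\otimes\bigotimes_g\big((U^g\otimes E^g)/Y^g\big).$$
Taking graded dimensions and dividing by $\dim U$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

For $c\ge0$, put $[c]_k=\prod_{i=0}^{k-1}(c-2i)_+$. Call a polynomial $P$ **$c$-large** if $k!\,[w^k]P\ge[c]_k$ for all $k\ge0$.

The product of a $c$-large and a $c'$-large polynomial is $(c+c')$-large. To see this, put $\sigma_k=\sum_i\binom ki[c]_i[c']_{k-i}$. Pascal's rule gives
$$\sigma_{k+1}=\sum_i\binom ki[c]_i[c']_{k-i}\big((c-2i)_++(c'-2k+2i)_+\big)\ge\sigma_k\,(c+c'-2k)_+.$$
By induction, $\sigma_k\ge[c+c']_k$, as required.

We next show that a cycle of $\pi$ of length $\ell$ has a labeling whose polynomial is $c$-large for $c=\ell/2-1$.

Let $f_1,\dots,f_\ell$ be the forms of its consecutive links. Each link carries two files in opposite directions. For $\ell=2$, there are two links with the same endpoints. The forms $f_1,\dots,f_{\ell-1}$ are a basis of the cycle's space $V$, and $f_\ell$ is their sum.

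Take $U=\mathbb F_2^2$ with basis $u_0,u_1$. We give both files on a link the same line and give consecutive links different lines, which makes a labeling.

*Even length $\ell=2r$.* Give link $i$ the line spanned by $u_{i\bmod2}$. Each line is used by $r$ independent forms. The quotient $(U\otimes E)/Y$ is then a direct sum of two exterior algebras on $r-1$ generators. Thus $P=(1+w)^{r-1}$, which is $c$-large.

*Odd length $\ell=2r+1$.* Label the first $2r$ links in the same way, and give the last link the line spanned by $u_0+u_1$. The quotient by the first $2r$ links is
$$\big(u_0\otimes\Lambda(f_1,f_3,\dots,f_{2r-1})\big)\oplus\big(u_1\otimes\Lambda(f_2,f_4,\dots,f_{2r})\big).$$
The relations from the last link lie in the direct sum of two subspaces. One consists of the multiples of $f_1+f_3+\dots+f_{2r-1}$ in the first summand. The other consists of the multiples of $f_2+f_4+\dots+f_{2r}$ in the second.

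Factoring out both subspaces would leave graded dimension $2(1+w)^{r-1}$. In degree one, the last link imposes only one relation instead of two. Therefore, coefficientwise,
$$P\ge(1+w)^{r-1}+\frac w2.$$
Here $c=r-\frac12$, so the required inequality holds for $k=0,1$. For $k\ge2$, we may assume $c>2(k-1)$, since otherwise $[c]_k=0$. Then
$$k!\binom{r-1}k=\prod_{i=0}^{k-1}\left(c-\tfrac12-i\right)\ge[c]_k,$$
because $(c-\frac12)(c-\frac32)\ge c(c-2)$ and $c-\frac12-i\ge c-2i$ for $i\ge2$.

Finally, $1+w$ is $1$-large. If $\pi$ has cycles of lengths $\ell_1,\dots,\ell_\gamma$, Lemma 1 gives a polynomial that is $c$-large for
$$c=(\gamma-1)+\sum_g\left(\frac{\ell_g}2-1\right)=\frac K2-1.$$
This proves the lemma. ∎

## Appendix C: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $\mathcal A^c$ denote all bits outside $\mathcal A$. Then
$$h(\mathcal A)=H(X,\mathcal A^c)-H(\mathcal A^c).$$
The first term is submodular in $\mathcal A$. The second is modular, because the bits are independent. Monotonicity and $h(\mathcal A)\le R(d)$ hold because conditioning reduces entropy. Since $X$ is a function of the data-set, $h(\mathcal A)\le\|\mathcal A\|$.

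Let $O$ denote all bits outside $\mathcal Q_j\cup\mathcal I_j$. These include the cache of worker $j$, so $X$ and $O$ determine $\mathcal Q_j$. Hence
$$H(X\mid O)=H(\mathcal Q_j\mid O)+H(X\mid\mathcal Q_j,O)=\|\mathcal Q_j\|+h(\mathcal I_j).$$
The left side is $h(\mathcal Q_j\cup\mathcal I_j)$. ∎

*Proof of Lemma 4.* Put $\mathcal B'=(\mathcal C\cap\mathcal K_j)\setminus\mathcal B$. Since $\mathcal C\subseteq\mathcal I_j\cup\mathcal B\cup\mathcal B'$, Lemma 3 gives
$$h(\mathcal A\mid\mathcal C)\ge h(\mathcal A\mid\mathcal I_j\cup\mathcal B\cup\mathcal B')\ge h(\mathcal A\mid\mathcal I_j\cup\mathcal B)-\|\mathcal B'\|.$$
For $\mathcal A\subseteq\mathcal Q_j$, define
$$\delta(\mathcal A)=\|\mathcal A\|-h(\mathcal A\mid\mathcal I_j\cup\mathcal B).$$
This function is supermodular and vanishes on the empty set. It is nondecreasing, because adding a piece raises $h$ by at most the size of that piece. It therefore suffices to show that
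$$\mathbb E\,\delta(\mathcal Q_j(\Phi))\le\theta\,h(\mathcal B\mid\mathcal I_j).$$

List $\mathcal N(j)$ as $i_1,\dots,i_r$, and put $\delta_k=\delta(\mathcal Q_j(\{i_1,\dots,i_k\}))$ for $0\le k\le r$. Add the members of $\Phi$ in this order. Supermodularity bounds each increment by the corresponding increment for the full list, so
$$\delta(\mathcal Q_j(\Phi))\le\sum_{k:\,i_k\in\Phi}(\delta_k-\delta_{k-1}).$$
The expectation of the right side is $\theta\,\delta(\mathcal Q_j)$. Finally, the last assertion of Lemma 3 gives
$$\delta(\mathcal Q_j)=h(\mathcal Q_j\mid\mathcal I_j)-h(\mathcal Q_j\mid\mathcal I_j\cup\mathcal B)\le h(\mathcal B\mid\mathcal I_j).$$
This completes the proof. ∎

## Appendix D: Proof of Lemma 5

Choose a uniformly random bijection from the vertices of $G$ to the workers. For each vertex, independently choose a uniformly random bijection from its outgoing edges, including loops, to the current files of the corresponding worker.

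Every assignment in $\mathcal D_G$ arises from the same number of choices. The resulting assignment is therefore uniform on $\mathcal D_G$.

Fix $(e,T)$. The file placed on $e$ is uniform among the $N$ files. Given that file, the image of $T$ is uniform among the $|T|$-subsets of the other $K-1$ workers. Thus
$$\mathbb E\,m(e,T)=\frac{\alpha_{|T|}}{\binom{K-1}{|T|}}.$$
Taking expectations in the hypothesis proves the lemma. ∎
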